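# Smoothed Analysis of the Perceptron Algorithm under Discrete Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum and Dunagan showed that the perceptron algorithm has polynomial smoothed complexity, with high probability, under Gaussian noise. We study noise that may be discrete and have only constant entropy per entry. If the noise has finite variance and its tails do not end abruptly, as with two-sided geometric noise, we show that the perturbed feasibility problem has polynomial condition number. The perceptron algorithm then solves it in polynomial time whenever it is solvable. For random signs this is false. However, for integer noise on data from the same grid we prove a quasi-polynomial bound, and random signs show that its exponent has the right order. For $m$ constraints in $d$ dimensions and noise of scale $\sigma$, our upper bounds fail with probability at most $\mathrm{polylog}(md/\sigma)/\sqrt d$.

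## 1 Introduction

Smoothed analysis [2] measures an algorithm on a random perturbation of a worst-case input. Blum and Dunagan [1] proved that a linear program with Gaussian perturbations is likely either to be infeasible or to have a solution with inverse-polynomial "wiggle room", which the perceptron algorithm finds quickly. Their argument became the basis for smoothed bounds on the condition number of a linear program [3]. Such bounds are also known for other noise with a density [4].

These results survive rounding the noise to a grid much finer than the wiggle room, at a cost of logarithmically many random bits per entry. (Recent work on semidefinite programming [8] also uses logarithmically many bits.) They do not cover noise whose grid is as coarse as the noise itself. Tao and Vu [5, 6] single out smoothed analysis under discrete noise as an important open problem, and attribute the question for linear programming to Spielman. They bound the condition number of one discretely perturbed matrix; see also [7]. A linear program is harder because the noise selects the relevant matrix from exponentially many bases.

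In this paper we treat the feasibility problem of [1], in which the objective is replaced by a constraint $c^Tx\ge c_0$. The threshold $c_0$ is fixed before the noise is drawn. The perceptron algorithm is run on the *homogeneous form* of this problem, a system of strict inequalities (section 4).

Each matrix entry receives independent noise $\sigma\xi$. We always assume that $\xi$ is *nondegenerate*, which holds for any fixed non-constant distribution of finite variance. Roughly speaking, we call $\xi$ *$\Lambda$-soft* if its tails drop by at most a factor $\Lambda$ per step. Exact definitions are in section 2. Throughout, $K=\lceil 3md/\sigma\rceil$.

**Theorem 1.1. (Soft Noise)** *Suppose the noise is nondegenerate and $\Lambda$-soft, where $1\le\Lambda\le d/\ln^4K$. With probability $1-O(\log^{13}K/\sqrt d)$,*

*either (i) the perceptron algorithm solves the homogeneous form in at most $K^{32}$ iterations,*

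*or (ii) the homogeneous form has no solution, and no feasible $x$ has $c^Tx\ge c_0$.*

*In both cases, moving each row of the homogeneous form by at most $K^{-15}$ does not change whether it is solvable.*

For example, the integer noise with $\Pr[\xi=j]\propto2^{-|j|}$ is $2$-soft. Without softness, we still get a bound when the data and the noise share a grid.

**Theorem 1.2. (Data on the Grid)** *Suppose the noise is nondegenerate and integer-valued, and all data of the normalized program (section 2) are integer multiples of $\sigma$. With probability $1-O(\log^{26}K/\sqrt d)$, either the perceptron algorithm solves the homogeneous form in $K^{O(\log m)}$ iterations, or that form has no solution.*

Both bounds hold however the algorithm chooses among violated constraints. Random signs show the limits of such a guarantee.

**Theorem 1.3. (Random Signs)** *Let $4\le h<d$, $P\ge\sqrt d$ and $q\ge1$ be integers. Let $\sigma=1/(4P)$, and let the noise be uniform on $\{\pm1\}$. There is a program with $m=(h+1)2^{h+4}d$ constraints and no objective whose perturbation is always strictly feasible. With probability at least $1-e^{-d}$, some choice of violated constraints makes the perceptron algorithm take at least $(Pq)^{h-3}/5$ iterations on it. For $q=1$ its data are multiples of $\sigma$.*

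Taking $h=4$ and $q\to\infty$ rules out any bound in terms of $m,d,\sigma$ for random signs. Every distribution is $m$-soft, and here $m=O(d)$, so the restriction on $\Lambda$ in theorem 1.1 is necessary up to logarithmic factors. Taking $q=1$, $h\ge\log_2d$ and $\sigma\le1/m$ gives $K^{\Omega(\log m)}$ iterations, matching theorem 1.2.

To our knowledge, theorem 1.1 is the first polynomial smoothed bound on the condition of a linear feasibility problem under noise of constant entropy. It is weaker than the Gaussian theorem of [1] in two respects. The polynomial is much larger, and we have not tried to optimize it. Also, the failure probability is not a free parameter: it is small only when $d$ exceeds a power of $\log K$.

The proof in [1] perturbs one constraint last and shows that a Gaussian rarely lands near the boundary of a convex set. That fact has no direct discrete analogue, since every sign vector lies on the boundary of the cube. Kane [9] and O'Donnell, Servedio and Tan [10] give discrete bounds of order $\sqrt{(\log N)/d}$ for polytopes with $N$ facets, but here $N$ may be exponential in $d$.

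We also perturb one constraint last, but then resample its entries one at a time. From a typical boundary point, this walk stays outside the convex set for $T$ steps with probability roughly $1/\sqrt T$. A stationary process can begin such an excursion at only a $1/T$ fraction of times. Typical boundary points therefore have probability roughly $1/\sqrt T$ at most. On the other hand, a badly conditioned program puts nearly $d$ constraints on their boundaries at once. One vector witnesses this for all of them, and it carries too little information to make many of them atypical.

The excursion count is the idea behind Kac's recurrence theorem [12]. The $1/\sqrt T$ law comes from the fluctuation theory of Sparre Andersen and Spitzer [13]. Separating sparse from spread vectors, and averaging over many rows, follow Rudelson and Vershynin [11].

Sections 2 to 4 set up the model, the algorithm and the homogeneous form. Section 5 gives the facts about the walk, and section 6 proves the upper bounds. Section 7 is a discussion. Two technical proofs and the proof of theorem 1.3 are in the appendices.

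## 2 The Perturbation Model

Let $m,d\ge2$ and $0<\sigma\le1$. We seek $x\in\mathbb R^d$ with

$$c^Tx\ge c_0,\qquad \tilde a_i^Tx\le b_i\quad(1\le i\le m),\qquad\text{where }\tilde a_i=a_i+\sigma\xi_i .$$

As in [1], we have $|a_i|\le1$ and $b_i\in\{\pm1\}$, and only the $a_i$ are perturbed. We normalize $\sigma\le|(c_0,c)|\le1$. The objective constraint may also be omitted.

Fix $\beta\in(0,1)$. A random variable $\xi$ is *nondegenerate* if $\mathbf E[\xi^2]\le1/\beta$ and, for some $u$,

$$\Pr[\xi\le u]\ge\beta\qquad\text{and}\qquad\Pr[\xi\ge u+\beta]\ge\beta .$$

We call these two half-lines the *pieces* of $\xi$. The entries $\xi_{ij}$ are independent and nondegenerate, but need not be identically distributed. All implied constants in the upper bounds depend only on $\beta$.

The noise is *$\Lambda$-soft* if every entry $\xi$ satisfies, for both signs and all real $u$,

$$\Pr[\pm\xi\le u]\le\Lambda\left(\Pr[\pm\xi\le u-\beta]+\frac1m\right).$$

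A standard Gaussian rounded to the nearest integer is $e^{O(\sqrt{\log m})}$-soft. Theorem 1.1 therefore covers it when $m$ and $1/\sigma$ are polynomial in $d$ and $d$ is large.

## 3 The Perceptron Algorithm

Given vectors $A_i$, the algorithm looks for $w$ with $A_i^Tw>0$ for all $i$. It starts at $w=0$. While some $i$ has $A_i^Tw\le0$, it chooses one such $i$ and adds $A_i/|A_i|$ to $w$.

**Theorem 3.1. (Block–Novikoff, see [15])** *If some unit vector $w^*$ has $A_i^Tw^*\ge\nu|A_i|>0$ for all $i$, the algorithm stops within $1/\nu^2$ iterations.*

## 4 Transforming the Problem

Write $w=(w_0,\dots,w_d)$, and let $A$ be the matrix with rows

$$A_0=(-c_0,c)/\sigma,\qquad A_i=(b_i,-\tilde a_i)/\sigma\quad(1\le i\le m).$$

The *homogeneous form* is the system $Aw>0$. Up to scaling, it is the system used in [1]. A point $x$ satisfying all the inequalities strictly gives the solution $(1,x)$. A solution with $w_0>0$ gives such a point. A solution with $w_0\le0$ shows that the program is unbounded if it can reach $c_0$.

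For $i\ge1$ write $A_i=M_i+(0,X_i)$, where $M_i$ is fixed and $X_i=-\xi_i$. For $x\in\mathbb R^d$, the expression $w^Tx$ means $\sum_{j\ge1}w_jx_j$. Define the *signed margin*

$$v=\max_{|w|=1}\ \min_iA_i^Tw .$$

The homogeneous form is solvable exactly when $v>0$. Moving each row by at most $\epsilon$ changes $v$ by at most $\epsilon$.

Both upper bounds come from the following theorem, which needs no softness. Let $k=\lceil\beta^{-1}\ln m\rceil$.

**Theorem 4.1. (Small Margin Forces Sparsity)** *Let $0<\gamma\le K^{-15}$ and $\ell=\ln(1/\gamma)$. For any nondegenerate noise, with probability $1-O(\ell^{13}/\sqrt d)$, either $v>\gamma$, or every unit vector $w$ with $Aw\ge-\gamma$ has fewer than $k$ coordinates $j\ge1$ with $|w_j|\ge\gamma K^{10}$.*

We may assume that $d\ge\ell^{26}$ and that $d$ exceeds a constant depending on $\beta$, since otherwise the probability bound is trivial. Then $K$ and $\ell$ are also large. We use the parameters

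$$s=\lfloor\beta d/\ell\rfloor,\qquad n=\lceil d/\ell^4\rceil,\qquad T=\lfloor d/(2\ell^5)\rfloor,$$

$$t=\gamma K^6,\qquad\tau=\gamma K^7,\qquad\alpha=\frac{\beta^2n}{4d},\qquad p=\frac{\alpha}{22\sqrt T}.$$

Note that $\beta\tau>t+2\gamma$ and $k\le\ell/\beta$. We call $w$ *spread* if at least $n$ coordinates $j\ge1$ have $|w_j|\ge\tau$.

Let $\Gamma$ be the set of points of $\gamma K^{-2}\mathbb Z^{d+1}$ of norm at most $1$. Each coordinate takes at most $e^{1.2\ell}$ values, so $|\Gamma|\le e^{2d\ell}$.

We *round* a unit vector to $\Gamma$ by rounding each coordinate toward zero. If $|A_i|\le K$, this changes $A_i^Tw$ by at most $\gamma$. Since $K$ is an integer, rounding preserves every inequality $|w_j|\ge\gamma K^a$ with $a$ a positive integer.

## 5 Geometric Arguments

Let $X\in\mathbb R^d$ have independent nondegenerate coordinates. Let $X'$ be an independent copy, and let $\pi$ be an independent uniform permutation of $\{1,\dots,d\}$. The *walk* from $X$ is the sequence $X^0=X,X^1,\dots,X^d$, where $X^r$ agrees with $X'$ on $\pi(1),\dots,\pi(r)$ and with $X$ elsewhere.

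The sequence $(X^r,\dots,X^0)$ has the same law as $(X^0,\dots,X^r)$. To see this, exchange $X$ and $X'$ on the first $r$ chosen coordinates and reverse their order. In particular, each $X^r$ has the law of $X$.

Given a Borel set $D$, call $x\in D$ an *exit* of $D$ if

$$\Pr[X^1,\dots,X^T\notin D\mid X=x]\ge p .$$

The next lemma replaces the Gaussian boundary lemma of [1].

**Lemma 5.1. (Exits Are Rare)**

$$\Pr[X\text{ is an exit of }D]\le\frac1{pT}\Pr[X\notin D\text{ and }X^r\in D\text{ for some }r\le T].$$

*Proof.* Split the event on the right according to the first time $r\in\{1,\dots,T\}$ at which the walk is in $D$. By reversal, the $r$th part has probability

$$\Pr[X^0\in D\text{ and }X^1,\dots,X^r\notin D].$$

This is at least $p\Pr[X\text{ is an exit of }D]$. Now sum over $r$. ∎

Call $x$ *typical for $w$* if

$$\Pr[\,w^T(X^r-X)\ge\beta\tau\text{ for all }1\le r\le T\mid X=x\,]\ge p .$$

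The following two lemmas are proved in appendix A. They allow the coordinates of $w$ to have very different sizes.

**Lemma 5.2. (Almost Every Point Is Typical)** *If $w$ is a fixed spread vector, then $X$ is typical for $w$ with probability at least $1-e^{-\ell^3/2}$.*

**Lemma 5.3. (The Minimum of a Walk)** *If $w$ is a fixed spread vector, then for every real $u$,*

$$\Pr\Big[\min_{0\le r\le T}w^TX^r\le u\Big]\le\frac4\alpha\left(\Pr[w^TX\le u-\beta\tau]+\frac1m\right).$$

We also need to know that many near-violations are unlikely to occur without a violation.

**Fact 5.1. (Near Misses)** *Let $(Y_i,Z_i)$, $1\le i\le m$, be pairs of events, independent for different $i$. Suppose $\lambda\ge1$ and $\Pr[Y_i]\le\lambda(\Pr[Z_i]+1/m)$ for all $i$. Then the probability that at least $N$ of the $Y_i$ and none of the $Z_i$ occur is at most $e^{1-N/(2\lambda)}$.*

*Proof.* The variable $(1-\mathbf 1_{Z_i})(1+\mathbf 1_{Y_i}/\lambda)$ has mean at most $1+1/m$. The product over $i$ thus has mean at most $e$. On the stated event the product is at least $(1+1/\lambda)^N\ge e^{N/(2\lambda)}$. Apply Markov's inequality. ∎

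## 6 Proof of the Main Theorem

In [1], a small margin is blamed on one constraint. We need to blame it on many.

**Lemma 6.1. (Many Constraints Are Tight)** *The following event $E$ has probability $1-O(1/d)$. All rows satisfy $|A_i|\le K$. Moreover, if $v\le\gamma$, there is a set $S\subseteq\{1,\dots,m\}$ with $|S|\ge s$ such that*

$$A_i^Tw\le t\quad\text{whenever }i\in S,\ |w|\le1\text{ and }Aw\ge-2\gamma .\tag{6.1}$$

*Proof.* We have $\mathbf E\sum_i|X_i|^2\le md/\beta$. By Markov's inequality, all $|X_i|\le md$ except with probability $1/(\beta md)$. Then all $|A_i|\le K$, which we now assume.

Suppose $v\le\gamma$. Let $z=\sum_iy_iA_i$ be the point of the convex hull of the rows nearest the origin, where $y$ is a probability vector. If $z\ne0$, then $A_i^Tz/|z|\ge|z|$ for all $i$. Hence $|z|\le\gamma$.

Let $S=\{i\ge1:y_i\ge K^{-5}\}$. For $w$ as in (6.1) we have $y_iA_i^Tw\le z^Tw+2\gamma\le3\gamma$, so (6.1) holds. It remains to show that $|S|<s$ is unlikely.

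Since $|A_0|\ge1$, we have $y_0\le\gamma+K\sum_{i\ge1}y_i$. (If there is no objective, put $y_0=0$.) So $\sum_{i\ge1}y_i\ge1/(2K)$, and some $i\ge1$ has $y_i\ge1/(2Km)\ge K^{-2}$.

Round each $y_i$ down to a multiple of $K^{-5}$, obtaining $y'$. If $|S|<s$, then $y'$ has at most $s$ nonzero entries, some $i\ge1$ has $y'_i\ge K^{-2}$, and

$$\Big|\sum_iy_i'A_i\Big|\le\gamma+(m+1)K^{-4}\le K^{-3}.\tag{6.2}$$

There are at most $K^{7s}\le e^{\beta d/2}$ possible vectors $y'$. Fix one, fix $i\ge1$ with $y_i'\ge K^{-2}$, and condition on the other rows. Then (6.2) confines each $X_{ij}$ to an interval of length at most $2/K<\beta$. Such an interval misses one of the two pieces, so (6.2) has probability at most $(1-\beta)^d$. The union bound gives $e^{-\beta d/2}$. ∎

**Lemma 6.2. (Spread Solutions)** *The probability that $E$ holds, $v\le\gamma$, and some spread unit vector $w$ has $Aw\ge-\gamma$ is $O(\ell^{13}/\sqrt d)$.*

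*Proof.* Let $W$ be the set of spread $w\in\Gamma$ with $Aw\ge-2\gamma$. For $i\ge1$, define $W_i$ in the same way but omitting the inequality for row $i$. Put

$$D_i=\{x:\ M_i^Tw+w^Tx\le t\text{ for all }w\in W_i\}.$$

This convex set depends only on the rows other than $i$. Give each $X_i$ its own independent walk. Let $N$ be the number of $i$ for which $X_i$ is an exit of $D_i$.

We first show that the event in the lemma makes $N$ large. For a fixed spread $w$, lemma 5.2 bounds the probability that at least $s/2$ of the $X_i$ are atypical for $w$ by

$$\big(me^{-\ell^3/2}\big)^{s/2}=e^{-\Omega(d\ell^2)}.$$

Since $|\Gamma|\le e^{2d\ell}$, we may assume that this happens for no spread $w\in\Gamma$, at a cost of $O(1/d)$ in probability.

On the event in the lemma, rounding gives some $w\in W$. Let $i\in S$. Then $X_i\in D_i$, because a vector $w'\in W_i$ with $A_i^Tw'>t$ would lie in $W$ and contradict (6.1).

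Suppose also that $X_i$ is typical for $w$. With probability at least $p$ over the walk, we then have

$$M_i^Tw+w^TX_i^r\ge-2\gamma+\beta\tau>t\qquad(1\le r\le T).$$

As $w\in W_i$, this makes $X_i$ an exit of $D_i$. Therefore $N\ge s/2$.

We next bound $\mathbf E[N]$. Let $H_i$ be the event that $X_i\notin D_i$ and its walk enters $D_i$ by time $T$. Applying lemma 5.1 conditionally on the other rows gives

$$\mathbf E[N]\le\frac1{pT}\sum_i\Pr[H_i].$$

For spread $w\in\Gamma$, define the events

$$Y_i(w)=\Big\{\min_{0\le r\le T}\big(M_i^Tw+w^TX_i^r\big)\le t\Big\},\qquad Z_i(w)=\{A_i^Tw\le t-\beta\tau\}.$$

By lemma 5.3, they satisfy the hypothesis of fact 5.1 with $\lambda=4/\alpha$. So the probability that some such $w$ has at least $24d\ell/\alpha$ of the $Y_i(w)$ and none of the $Z_i(w)$ is at most $e^{2d\ell}e^{1-3d\ell}\le1/m$.

If any $H_i$ occurs, then $W$ is nonempty, since a vector witnessing $X_i\notin D_i$ lies in $W$. Choose one $w\in W$. None of the $Z_i(w)$ occurs, because $t-\beta\tau<-2\gamma$. Each $H_i$ that occurs implies $Y_i(w)$, because $w\in W_i$. It follows that

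$$\sum_i\Pr[H_i]\le24d\ell/\alpha+1 .$$

Finally, $\alpha=\Omega(\ell^{-4})$, and Markov's inequality gives

$$\Pr[N\ge s/2]\le\frac2s\cdot\frac{22}{\alpha\sqrt T}\cdot\frac{25d\ell}\alpha=O\!\left(\frac{\ell^2}{\alpha^2\sqrt T}\right)=O\!\left(\frac{\ell^{13}}{\sqrt d}\right).\qquad∎$$

Vectors that are not spread are few enough for a union bound. Fix $\rho\ge\tau$. For a unit vector $w$, form $w^\rho$ by setting to zero each coordinate $j\ge1$ with $|w_j|<\rho$, and then rounding. Call a fixed $z\in\Gamma$ *$\lambda$-regular* if for all $i\ge1$,

$$\Pr[A_i^Tz\le\rho K^2]\le\lambda\left(\Pr[A_i^Tz<-\rho K^2]+\frac1m\right).$$

**Lemma 6.3. (Sparse Solutions)** *Let $\lambda\ge1$. Consider unit vectors $w$ such that $w^\rho$ is $\lambda$-regular and at most $N$ coordinates $j\ge1$ have $|w_j|\ge\rho$. The probability that $E$ holds, $v\le\gamma$, and one of these vectors has $Aw\ge-\gamma$ is at most*

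$$\exp\big(2(N+1)\ell+1-s/(2\lambda)\big).$$

*Proof.* Replacing $w$ by $z=w^\rho$ changes each $A_i^Tw$ by at most $\gamma+K\sqrt d\,\rho\le\rho K^2/2$. So $Az\ge-\rho K^2$, and by (6.1) at least $s$ rows have $A_i^Tz\le\rho K^2$. There are at most $e^{2(N+1)\ell}$ possible $z$. Apply fact 5.1 to each. ∎

*Proof.* (of Theorem 4.1) Suppose that $E$ holds and $v\le\gamma$. Let $w$ be a unit vector with $Aw\ge-\gamma$ and at least $k$ coordinates $j\ge1$ of size at least $\gamma K^{10}$. Lemma 6.2 covers the case that $w$ is spread. Otherwise we use lemma 6.3 with $\rho=\tau$ and $N=n$, so that $\gamma K^{10}=\rho K^3$.

We claim that any fixed $z\in\Gamma$ with $k$ coordinates $j\ge1$ of size at least $\rho K^3$ is $(k/\beta)$-regular. Fix $i$. Call one of these $k$ coordinates *high* if $X_{ij}$ lies in the piece on which $z_jX_{ij}$ is larger. The probability that none is high is at most $(1-\beta)^k\le1/m$.

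Resampling $X_{ij}$ preserves the law of $A_i$. If $j$ was high, then with probability at least $\beta$ this lowers $A_i^Tz$ by at least $\beta\rho K^3>2\rho K^2$. Hence

$$\beta\Pr[A_i^Tz\le\rho K^2\text{ and }j\text{ is high}]\le\Pr[A_i^Tz<-\rho K^2].$$

Summing over the $k$ coordinates proves the claim. The exponent in lemma 6.3 is now $O(d/\ell^3)-\Omega(d/\ell^2)$, so this case has probability $O(1/d)$. ∎

*Proof.* (of Theorem 1.1) Take $\gamma=K^{-15}$. Assume $E$ and the conclusion of theorem 4.1, and suppose $|v|\le\gamma$. A unit vector $w$ attaining $v$ has $Aw\ge-\gamma$. It therefore has fewer than $k$ coordinates $j\ge1$ of size at least $\rho=\gamma K^{10}$.

Some $j\ge1$ has $|w_j|\ge K^{-2}=\rho K^3$. Otherwise $|w_0|\ge0.9$, and since $|b_i|/\sigma\ge1$ we would have $|A_i^Tw|\ge0.9-\sqrt d/K\ge1/2$ for all $i\ge1$. That contradicts $-\gamma\le A_i^Tw\le t$ for $i\in S$.

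Any fixed $z\in\Gamma$ with such a coordinate $j$ is $\Lambda$-regular. To check this, condition on all entries of row $i$ except $X_{ij}$ and apply softness, using $\beta|z_j|>2\rho K^2$. So lemma 6.3 applies with $N=k$ and $\lambda=\Lambda$. Its exponent is $O(\ell^2)-\Omega(\ell^3)$, so the probability is $O(1/d)$.

We conclude that $|v|>K^{-15}$ with the stated probability, which gives the last claim of the theorem. If $v>K^{-15}$, theorem 3.1 applies with $\nu=K^{-16}$ and gives (i). If $v<0$, no nonzero $w$ has $Aw\ge0$, which gives (ii). ∎

*Proof.* (of Theorem 1.2) Here $A$ is an integer matrix. Take $\gamma=K^{-2k-13}$, so that $\ell=O(\log^2K)$. Assume $E$ and the conclusion of theorem 4.1. We show that $0<v\le\gamma$ is impossible.

Suppose otherwise. Let $w$ attain $v$, and put $z=w/v$, so that $Az\ge1$. Let $J$ consist of $0$ and the indices $j\ge1$ with $|w_j|\ge\gamma K^{10}$. Then $|J|\le k$. The part of $z$ outside $J$ has norm at most $R=\gamma K^{11}/v$, and $R\ge1$.

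Hold that part fixed, and regard $Az\ge1$ as a system in the coordinates in $J$. It is feasible, its coefficients are integers of size at most $K$, and its right-hand sides have size at most $2KR$. A minimal face of its solution set contains a point given by a nonsingular square subsystem, with the remaining variables zero. By Cramer's rule, the coordinates of this point have size at most $2\,k!\,K^kR$.

Since $k\le K$, we obtain $z'$ with $Az'\ge1$ and $|z'|\le K^{2k+1}R=1/(Kv)$. The unit vector $z'/|z'|$ then shows $v\ge Kv$, a contradiction.

So either $v\le0$ and there is no solution, or $v>\gamma$. In the second case theorem 3.1 gives at most $(K/\gamma)^2=K^{O(\log m)}$ iterations. ∎

## 7 Discussion

Our first remark is that theorem 1.1 describes the perturbed instance, so it also applies to other algorithms. Under its hypotheses, take $\gamma=K^{-15}$ and consider the system

$$Aw\ge\gamma/2,\qquad -2\le w_j\le2\quad(0\le j\le d).$$

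Let the algorithm add its own Gaussian noise, of standard deviation $\gamma K^{-4}$, to every coefficient and right-hand side. With probability $1-O(K^{-2})$, no constraint moves by more than $\gamma K^{-2}$. In that case every solution of the new system has $|w|\le K$ and $Aw>0$, and the new system is feasible if $v>\gamma$.

The two-phase simplex algorithm of [2] handles the new system in an expected polynomial number of pivots. It therefore decides the homogeneous form, with the success probability of theorem 1.1. This answers Spielman's question only in part. It neither finds an exact optimum nor bounds the shadow of the discretely perturbed polytope itself.

Our second remark concerns what goes wrong for random signs. In theorem 1.3, many copies of a constraint all receive the worst possible noise on a few coordinates. The adversary can plan for that outcome, and so can hide a worst-case program in $O(\log m)$ variables. Theorem 4.1 says that, with high probability, a very small margin can arise only from nearly sparse solutions of this size.

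Finally, a factor $1/\sqrt d$ is unavoidable in lemma 5.1 up to logarithms, as the halfspace $\sum_jx_j\le0$ under random signs shows. We do not know whether the failure probability in theorem 1.1 can be lowered to $d^{-C}$ for every $C$ at the price of a larger polynomial.

## A Proofs of the Lemmas on the Walk

Fix a spread vector $w$, and put $\theta=1/2-1/\ell$ and $\zeta=e^{-\ell^3}$. Let $\mathcal F_r$ be the $\sigma$-field generated by all of $X$, the indices $\pi(1),\dots,\pi(r)$, and the values of $X'$ at those indices.

**Fact A.1. (Fresh Steps)** *Let $0\le r\le T+1$, $1\le h\le T$ and $B\in\mathcal F_r$. Then*

$$\Pr[B\text{ and }w^T(X^{r+1}-X^r)\ge\beta\tau]\ge\alpha\Pr[B]-\zeta,\tag{A.1}$$

$$\Pr[B\text{ and }w^T(X^{r+h}-X^r)\ge0]\ge\theta\Pr[B]-\zeta .\tag{A.2}$$

*Proof.* It suffices to show that the two conditional probabilities given $\mathcal F_r$ are at least $\alpha$ and $\theta$ respectively, each outside an event of probability $\zeta$. Condition on $\pi(1),\dots,\pi(r)$, which does not affect the law of $X$. Let $R$ be the set of unused coordinates. Since $r\le n/2$, we have $|R|\ge d/2$, and at least $n/2$ coordinates $j\in R$ have $|w_j|\ge\tau$.

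For (A.1), each such $X_j$ independently lies in the piece where $w_jX_j$ is smaller with probability at least $\beta$. By the Chernoff bound, at least $\beta n/4$ of them do, except with probability $e^{-\beta n/16}\le\zeta$. The next step then picks one of these and moves it to the other piece with probability at least $\beta\cdot\beta n/(4d)=\alpha$.

For (A.2), the conditional probability is the average $g(X)$, over $h$-subsets $J\subseteq R$, of

$$\varphi_J(X)=\Pr\Big[\sum_{j\in J}w_j(X'_j-X_j)\ge0\ \Big|\ X\Big].$$

Each $\varphi_J$ depends only on the coordinates in $J$. By symmetry, $\mathbf E[\varphi_J]\ge1/2$.

We use Hoeffding's argument for $U$-statistics [14]. Let $N=\lfloor|R|/h\rfloor\ge\ell^5/2$. The function $g$ is the average of $\frac1N\sum_a\varphi_{J_a}$ over all sequences $J_1,\dots,J_N$ of disjoint $h$-subsets of $R$. For each sequence the terms are independent and lie in $[0,1]$. Hoeffding's lemma and Jensen's inequality give

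$$\mathbf E\,e^{\lambda(1/2-g)}\le e^{\lambda^2/(8N)}\qquad(\lambda>0).$$

Taking $\lambda=4N/\ell$ yields $\Pr[g<\theta]\le e^{-2N/\ell^2}\le\zeta$. ∎

We need one classical identity, a special case of Spitzer's combinatorial lemma [13].

**Fact A.2. (Spitzer)** *Let $z_1,\dots,z_N$ be real numbers. The number of orderings of them in which all partial sums are nonnegative equals the number of permutations of $\{1,\dots,N\}$ in which every cycle $C$ has $\sum_{j\in C}z_j\ge0$.*

*Proof.* (of Lemma 5.2) Let $B$ be the event that $X$ is atypical for $w$. Let $U$ be the event that the first step raises $w^TX$ by at least $\beta\tau$, and that the increments of steps $2,\dots,T$ have nonnegative partial sums. By the definition of typical,

$$\Pr[B\cap U]\le p\Pr[B].$$

Condition on $X$, $X'$, $\pi(1)$ and the set $\{\pi(2),\dots,\pi(T)\}$. The order of this set is still uniform, so fact A.2 applies. Given its cycle lengths, the cycles of a uniform permutation form a uniform partition with those block sizes.

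We may therefore compute $\Pr[B\cap U]$ as follows. Independently draw the cycle lengths $h_1,\dots,h_\kappa$ of a uniform permutation of $T-1$ elements. Cut steps $2,\dots,T$ into consecutive blocks of these lengths. Then replace the condition on partial sums by the condition that every block has nonnegative total increment.

For fixed lengths, apply (A.1) to the first step and (A.2) to each block in turn. Averaging over the lengths gives

$$\Pr[B\cap U]\ge\alpha\,\mathbf E[\theta^\kappa]\Pr[B]-T\zeta .$$

We use the generating function for the number of cycles, together with $1+\theta/a\ge(1+1/a)^\theta$:

$$\mathbf E[\theta^\kappa]=\frac{\theta(\theta+1)\cdots(\theta+T-2)}{(T-1)!}=\frac\theta{T-1}\prod_{a=1}^{T-2}\Big(1+\frac\theta a\Big)\ge\theta\,T^{\theta-1}\ge\frac1{11\sqrt T}.$$

The last step uses $\theta\ge1/4$ and $T^{1/\ell}\le e$. Hence $p\Pr[B]\ge2p\Pr[B]-T\zeta$, and so $\Pr[B]\le T\zeta/p\le e^{-\ell^3/2}$. ∎

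*Proof.* (of Lemma 5.3) For $0\le r\le T$, let $B_r\in\mathcal F_r$ be the event that $r$ is the first time with $w^TX^r\le u$. We apply fact A.1 to $-w$. Use (A.1) for step $r+1$, and (A.2) for steps $r+2,\dots,T+1$ if there are any. This gives

$$\Pr[B_r\text{ and }w^TX^{T+1}\le u-\beta\tau]\ge\frac\alpha4\Pr[B_r]-2\zeta .$$

Sum over $r$. The lemma follows because $X^{T+1}$ has the law of $X$ and $2(T+1)\zeta\le1/m$. ∎

## B Proof of the Lower Bound

*Proof.* (of Theorem 1.3) Define the linear forms

$$\begin{aligned}
f_0(w)&=Pw_1-4Pw_0,\\
f_j(w)&=-f_0(w)+w_j/q-Pw_{j+1}\qquad(1\le j<h),\\
f_h(w)&=-f_0(w)+w_{h-1}/q+Pw_h .
\end{aligned}$$

For each $j\in\{0,\dots,h\}$, take $2^{h+4}d$ rows *of type $j$*, given by

$$M_i^Tw=f_j(w)+w_1+\dots+w_h .$$

The coefficient of $w_0$ is $\pm1/\sigma$. The other coefficients have norm at most $2P+1+\sqrt h\le1/\sigma$. So these rows come from a program as in section 2, whose data are multiples of $\sigma$ when $q=1$.

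To see that the program is always strictly feasible, set $w_1=1$ and $w_{j+1}=w_j/(2Pq)$ for $1\le j<h$. Set $w_j=0$ for $j>h$. Choose $w_0>0$ so that $f_0(w)$ is positive and sufficiently small. Then every $f_j(w)>0$. Each noise entry is at least $-1$, so a row of type $j$ has $A_i^Tw\ge f_j(w)>0$.

Call a row *extreme* if its first $h$ noise entries all equal $-1$, and call its other $d-h$ noise entries its *tail*. By the Chernoff bound, a given type has at least $8d$ extreme rows, except with probability $e^{-2d}$.

We use Wendel's counting argument [16] on $8d$ of their tails. The hyperplanes orthogonal to them cut space into at most $(8e)^d$ regions. The tails are independent and symmetric, so they lie in a common open halfspace through the origin with probability at most $(8e)^d2^{-8d}\le e^{-2d}$. If they do not, their convex hull contains the origin.

Thus, except with probability $2(h+1)e^{-2d}\le e^{-d}$, every $f_j$ is a convex combination of extreme rows of type $j$.

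Now let the algorithm choose a violated extreme row whenever one exists. Consider the first iterate $w$ that violates no extreme row. It has $f_j(w)>0$ for all $j$. From $f_j+f_0>0$ we get $w_j>Pq\,w_{j+1}$ for $1\le j<h$. From $f_{h-1}+f_h+2f_0>0$ we get $w_{h-1}>0$.

Only extreme rows have been used so far. Among them, only types $h-2$, $h-1$ and $h$ affect $w_{h-1}$. Since $h\ge4$, these rows all have the same norm

$$R=\sqrt{18P^2+q^{-2}+d-h}\le5P .$$

Their entries in position $h-1$ are integer multiples of $1/q$. So $w_{h-1}$ is a positive integer multiple of $1/(qR)$, and

$$w_1>(Pq)^{h-2}w_{h-1}\ge(Pq)^{h-3}/5 .$$

One iteration changes $w_1$ by at most $1$, which proves the bound. ∎
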